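# Informative prediction sets with false coverage rate control from a bounded calibration sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the class-conditional model, conformal procedures that select informative prediction sets with false coverage rate (FCR) at most $\alpha$ need about $1/\alpha$ calibration examples per class before they can report anything. We show that the order of the unlabeled test sample can replace almost all of these examples, with no added assumption for validity. We determine the largest asymptotic power of FCR controlling procedures at every fixed calibration size, for ergodic label sequences of full rank. One procedure attains it whenever each class has a region where it dominates the others. We then show that the number of calibration examples needed to approach the Bayes oracle is bounded, of order $\log(1/\alpha)$, or as large as $1/\alpha$. The regime is decided by the ways in which the label process can be written as a noisy copy of another process. If no label occurs in isolation, the number is bounded uniformly in $\alpha$.

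## 1 Introduction

We consider the class-conditional model of Gazin, Heller, Marandon and Roquain (2025). There are $K\ge2$ unknown laws $P=(P_1,\dots,P_K)$ on a standard Borel space $\mathcal X$. The calibration sample $\xi$ contains $n$ draws from each $P_k$. The test sample is $X_i\sim P_{Y_i}$, $i\in[m]$, with unknown deterministic labels $Y_i\in[K]$. All draws are independent.

The analyst fixes a collection $\mathcal I$ of nonempty proper subsets of $[K]$, called informative. A procedure $\mathcal R$, possibly randomized, selects $\mathcal S\subset[m]$ and reports a set $C_i\in\mathcal I$ for each $i\in\mathcal S$. Its false coverage proportion and resolution-adjusted power are
$$
\mathrm{FCP}=\frac{\sum_{i\in\mathcal S}\mathbf 1\{Y_i\notin C_i\}}{1\vee|\mathcal S|},\qquad
\mathrm{Pow}=\mathbb E\sum_{i\in\mathcal S}\frac{\mathbf 1\{Y_i\in C_i\}}{|C_i|}.
$$
We call $\mathcal R$ *valid* if
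$$
\mathrm{FCR}=\mathbb E[\mathrm{FCP}]\le\alpha\quad\text{for every }P\text{ and every }Y\in[K]^m.\tag{1}
$$

The procedure `InfoSP` of Gazin et al. is valid. Its conformal $p$-values are at least $1/(n+1)$, so it selects nothing when $n+1<1/\alpha$, however large the test sample. Gazin et al. asked for an optimality theory. The answers available so far concern iid data and let the calibration size grow. Since labels are the expensive resource, we ask what is achievable with a *given* $n$.

Our starting point is that the model imposes the same $K$ laws at every position of the test sample. When test examples are ordered in time, in space or along a genome, neighboring labels are usually related. The unlabeled data then constrain $P$, and these constraints can be checked without assuming anything about the labels.

**Example 1.1.** Take three Gaussian classes in the plane with identity covariance and means $(0,0)$, $(3,0)$, $(3,3)$, and let $\alpha=0.01$. `InfoSP` needs $n\ge99$ to select anything. Suppose that the labels happen to form an ergodic sequence in which all classes occur and all runs have length at least two. Then, with $n=5$, a procedure satisfying (1) reaches $99.7\%$ of the Bayes oracle's power as $m\to\infty$ (§4.1). It knows neither the class laws nor the label process.

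Our contributions are as follows. First, we introduce `InfoSelf` (informative self-calibrated prediction sets) and prove that it satisfies (1) in finite samples (§3.1).

Second, we identify the optimal limiting power among all valid procedures, for every $n$, $\alpha$ and $\mathcal I$. `InfoSelf` attains it under an anchor condition on $P$ (§3.2).

Third, we determine up to constants how many calibration examples are needed to approach the oracle (§3.3). There are three regimes, and each occurs (§4).

Finally, we give a fast variant that supplies `InfoSP` with $p$-values far below $1/(n+1)$ (§5).

### 1.1 Relation to previous work

Solomon et al. (2026) and Li et al. (2026) construct asymptotically optimal informative procedures for iid data. These calibrate by counting labeled errors and keep the conformal resolution limit. The effect of that limit on multiple testing was studied by Mary and Roquain (2022). Mazuelas (2025) calibrates without labels at the price of a coverage gap, and Oliveira and Saporito (2026) calibrate from label proportions. For hidden Markov models, Sun and Cai (2009) and Abraham, Castillo and Gassiat (2022) obtain oracle power with error control that is asymptotic and relies on the model.

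The closest construction is that of Gemelos, Sigurjónsson and Weissman (2006). They denoise a finite-alphabet sequence with sliding-window rules that are minimax over the channels compatible with the observed word frequencies. We take the idea of this feasible set from them. They have no calibration sample and no selective error constraint.

Several other ingredients are known.

- Castelli and Cover (1995) showed that labels have exponential value when a mixture is *assumed* identifiable.
- The certificate in §5 is of the co-training type (Dasgupta, Littman and McAllester, 2001).
- Anchor conditions are standard in mixture problems (Katz-Samuels, Blanchard and Scott, 2019).
- For two labels, our notion of divisibility is essentially the extractability of Broman, Häggström and Steif (2006).
- Randomizing between policies is needed for optimality under an in-expectation constraint (Nie and Wu, 2023).

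To our knowledge, the optimal power at fixed $n$ under (1) and the classification of calibration sizes are new.

## 2 Preliminaries

### 2.1 Notation and assumptions

The assumptions of this section are used only to evaluate power. We draw $(Y_i)_{i\in\mathbb Z}$ from a stationary ergodic law $\nu$, generate $X=(X_i)_{i\in\mathbb Z}$ as above, and observe $X_1,\dots,X_m$. A *context* specifies finitely many labels $Y_j$, $j\ne0$, and has positive probability.

**Assumption 1.** The laws $P_1,\dots,P_K$ are linearly independent. The law $\nu$ has *full rank*: the conditional laws of $Y_0$ given contexts span $\mathbb R^K$.

We call $P$ *anchored* if, for each $k$, the ratio $\sum_{l\ne k}P_l(B)/P_k(B)$ can be made arbitrarily small by a choice of $B$ with $P_k(B)>0$. In that case
$$
\textstyle\sum_l c_lP_l\text{ is a nonnegative measure}\ \Longrightarrow\ c_l\ge0\text{ for all }l,\tag{2}
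$$
and the laws are linearly independent. Gaussian laws with a common covariance are anchored when their means are distinct vertices of their convex hull, as distant half-spaces show. We say that $P$ has *exact anchors of mass* $a>0$ if there are disjoint sets $A_k$ with $P_k(A_k)\ge a$ and $P_l(A_k)=0$ for $l\neq k$.

### 2.2 Explanations and divisors

For an invertible $K\times K$ matrix $M$ with unit row sums, let
$$
(MP)_k=\sum_lM_{kl}P_l,\qquad
\mu_M(y'_1,\dots,y'_\ell)=\sum_{y}\nu(y_1,\dots,y_\ell)\prod_{i=1}^{\ell}(M^{-1})_{y_iy'_i}.
$$
We call $M$ an *explanation* if all these quantities are nonnegative, and write $\mathcal E$ for the set of explanations. Then $\mu_M$ is a stationary label law. The model $\mathbb P_M$ with label law $\mu_M$ and class laws $MP$ gives $X$ its true distribution. Only the calibration sample can distinguish explanations. A permutation $\sigma$, identified with the matrix having ones at $(k,\sigma(k))$, is the explanation that renames the classes.

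A stochastic matrix $M$ is a *divisor* of $\nu$ if $Y\sim\nu$ can be generated from some stationary process $Y'$ by drawing each $Y_i$ independently from row $Y'_i$ of $M$. Reordering the rows of a divisor gives a divisor.

**Lemma 2.1.** *Under Assumption 1, $\mathcal E$ is compact, and the law of $(Y_0,X)$ under $\mathbb P_M$ is continuous in $M$ for total variation. If $P$ is anchored, $\mathcal E$ is the set of divisors of $\nu$.*

### 2.3 Policies and rules

Fix refining finite partitions of $\mathcal X$ that generate its $\sigma$-field, the $r$-th having $D_r$ cells. The *word* $z_i$ at resolution $r$ lists the cells of $X_{i-r},\dots,X_{i+r}$.

A *policy* $d$ maps each word at some resolution to a distribution on $\mathcal I\cup\{\text{abstain}\}$. It can be viewed as a policy at any higher resolution. The *null policy* always abstains. When $d$ is applied to $z_0$ under $\mathbb P_M$, we write:

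- $s(d)$ for the probability of reporting a set, which does not depend on $M$;
- $e_M(d)$ for the probability of reporting a set that misses $Y_0$;
- $u_M(d)$ for the mean of $\mathbf 1\{Y_0\in C\}/|C|$, where abstention counts as zero.

Let $f_M(d)=e_M(d)/s(d)$, with $0/0=0$.

A *rule* $\phi$ is a Markov kernel from calibration samples to policies of a fixed resolution. Let $F_M(\phi)$ and $U_M(\phi)$ be the means of $f_M(d)$ and $u_M(d)$ when $\xi$ is drawn from $MP$ and $d\sim\phi(\xi)$. *Thinning* a rule replaces its output by the null policy with a fixed probability. This multiplies $F_M$ and $U_M$ by the same factor.

### 2.4 Aim: optimal power at a given calibration size

The test sample says nothing about the names of the classes, and a procedure could gain at one naming by betting on it. We therefore average over namings:
$$
\overline{\mathrm{Pow}}=\frac1{K!}\sum_\sigma\mathrm{Pow}_\sigma,\qquad \overline U=\frac1{K!}\sum_\sigma U_\sigma,
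$$
where $\mathrm{Pow}_\sigma$ is the power under $\mathbb P_\sigma$. This changes nothing when $\mathcal I$ and the procedure treat the classes symmetrically. Define
$$
V_n(\alpha)=\sup\{\overline U(\phi):\ F_M(\phi)\le\alpha\text{ for all }M\in\mathcal E\},\tag{3}
$$
$$
V^\sigma(\alpha)=\sup\{U_\sigma(\phi):\ F_\sigma(\phi)\le\alpha\},\qquad V_\infty(\alpha)=\frac1{K!}\sum_\sigma V^\sigma(\alpha).
$$
We will show that $V_n$ is the optimal limiting power per test example under (1), and that $V_\infty$ is that of the Bayes oracle.

## 3 Main results

### 3.1 Informative self-calibrated prediction sets (`InfoSelf`)

Choose a resolution $r\ge1$ with $L=2r+1\le m$. Form the words $z_1,\dots,z_m$ with indices taken modulo $m$, and let $\widehat Q$ be their empirical law. Put $\delta=\alpha/m^2$ and
$$
\varepsilon=\sqrt{2LKD_r^L/m}+L\sqrt{2\log(1/\delta)/m}.
$$

A *candidate* $\theta=(\mu,W)$ consists of a law $\mu$ on $[K]^L$ and a $K\times D_r$ stochastic matrix $W$. Draw a label window from $\mu$ and pass its entries independently through $W$. Let $J_\theta$ be the law of the central label and the resulting word, and $Q_\theta$ the law of the word. Define $s_\theta,e_\theta,u_\theta$ from $J_\theta$ as in §2.3. Set $f_\theta^\varepsilon(d)=0$ for the null policy, and otherwise
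$$
f^\varepsilon_\theta(d)=\min\left\{1,\frac{e_\theta(d)+\varepsilon}{(s_\theta(d)-2\varepsilon)_+}\right\}.
$$
Consider rules of resolution $r$ that use $\xi$ only through its cells. Let $F^\varepsilon_\theta$ and $U_\theta$ be the means of $f^\varepsilon_\theta$ and $u_\theta$ when these cells are drawn from $W$. Let $\overline U_\theta$ be the average of $U_\theta$ over renamings of $\theta$.

**Definition 1.** `InfoSelf` proceeds as follows.

1. Form $\Theta=\{\theta:\|Q_\theta-\widehat Q\|_1\le\varepsilon\}$. If it is empty, select nothing.
2. Choose $\hat\theta\in\Theta$ maximizing the separation $\sum_x\max_kW_{kx}$.
3. Among the rules with $\sup_{\theta\in\Theta}F^\varepsilon_\theta(\phi)\le\alpha-\delta$, choose $\hat\phi$ maximizing $\overline U_{\hat\theta}$ to within $1/m$.
4. Draw $d\sim\hat\phi(\xi)$ and apply it independently to each $z_i$.

Steps 1–3 use only $\widehat Q$, which has finitely many possible values, so all choices are measurable.

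**Theorem 3.1.** *`InfoSelf` satisfies (1) for all $n$, $m$, $r$ and $\mathcal I$. So does any procedure that uses the test sample to pick a rule obeying the constraint in step 3.*

The proof is in §A.2.

### 3.2 Optimality at every calibration size

From now on, $r=r_m\to\infty$ slowly enough that $\varepsilon\to0$. This choice does not depend on $(\nu,P)$.

**Theorem 3.2.** *Under Assumption 1, the following hold for every fixed $n\ge1$, $\alpha\in(0,1)$ and $\mathcal I$.*

*(i) The supremum of $\limsup_m\overline{\mathrm{Pow}}(\mathcal R_m)/m$ over all sequences of valid procedures is $V_n(\alpha)$.*

*(ii) If $P$ is anchored, `InfoSelf` satisfies $\overline{\mathrm{Pow}}/m\to V_n(\alpha)$.*

*(iii) The supremum of $\limsup_m\mathrm{Pow}_\sigma(\mathcal R_m)/m$ over procedures required to have $\mathrm{FCR}\le\alpha$ only under $\mathbb P_\sigma$ is $V^\sigma(\alpha)$.*

The proof is in §A.4. The competitors in (i) may use the whole test sample in any way and may be designed for the true $(\nu,P)$. Thus the constraint (1), which ranges over all laws and all label vectors, reduces in the limit to a constraint over a compact set of $K\times K$ matrices.

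### 3.3 The number of calibration examples needed

For a divisor $M$, let $t(M)=\max_k(1-M_{kk})$ be its noise level. Define
$$
T=\{t(M):M\text{ is a divisor of }\nu\}\cap(0,1),\qquad
G(\alpha)=\sup_{t\in T}\frac1t\log_+\frac t\alpha,
$$
with $\sup\emptyset=0$. Under full rank, divisors are invertible (§A.1), so each has a row ordering with positive diagonal. Hence $T=\emptyset$ exactly when all divisors are permutations. We then call $\nu$ *indivisible*. For $\eta\in(0,1)$, let
$$
N_\eta(\alpha)=\min\{n\ge1:\ V_n(\alpha)\ge(1-\eta)V_\infty(\alpha)\}.
$$

**Theorem 3.3.** *Suppose that $\nu$ has full rank, $P$ has exact anchors of mass $a$, and $\mathcal I$ contains all singletons. There are positive constants $c_1=c_1(\nu,P)$ and $c_2=c_2(K,a,\eta)$ such that, for all $\alpha\in(0,1)$,*
$$
c_1\,G(\alpha/c_1)\ \le\ N_\eta(\alpha)\ \le\ c_2\{1+G(\alpha/c_2)\},
$$
*where the lower bound requires $\eta\le c_1$. For such $\eta$, exactly one of the following holds as $\alpha\to0$.*

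*(a) $T=\emptyset$, and $N_\eta(\alpha)$ is bounded.*

*(b) $T\ne\emptyset$ and $\inf T>0$, and $N_\eta(\alpha)\asymp\log(1/\alpha)$.*

*(c) $\inf T=0$, and $0<\limsup\alpha N_\eta(\alpha)<\infty$. If $T$ contains an interval $(0,t_0)$, then $N_\eta(\alpha)\asymp1/\alpha$.*

The proof is in §A.5. By Theorem 3.2, the lower bound applies to every valid procedure, and `InfoSelf` achieves the upper bound without knowing the regime.

The function $G$ has a simple reading. A divisor with noise level $t$ is an alternative account of the test sample under which a fraction of order $t$ of the confident reports is wrong. If $t$ is much larger than $\alpha$, the calibration sample must rule it out with error probability about $\alpha/t$. This takes about $t^{-1}\log(t/\alpha)$ examples.

In the indivisible case the bounds are explicit. Write
$$
\rho_n=\sum_{\sigma\ne\mathrm{id}}\prod_k\left(\int\sqrt{dP_k\,dP_{\sigma(k)}}\right)^n.
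$$

**Proposition 3.4.** *Let $\nu$ be indivisible and of full rank, and let $\mathcal I$ be arbitrary.*

*(i) With exact anchors of mass $a$, $V_n(\alpha)\ge\{1-K(1-a)^n\}V_\infty(\alpha)$ for every $\alpha$.*

*(ii) If $P$ is anchored and $\rho_n<\alpha$, then $V_n(\alpha)\ge(1-\rho_n)(1-\rho_n/\alpha)V_\infty(\alpha)$.*

Since $\rho_n$ decays exponentially, $O(\log(1/\alpha))$ examples suffice in (ii). The proof is in §A.6.

## 4 Application to label sequences

We repeatedly use the following fact. If $M$ is a divisor, the law of $Y_0$ given any context is a convex combination of the rows of $M$. Indeed, $Y_0$ depends on the other labels only through $Y'_0$.

### 4.1 Segmented labels

Suppose that each label $k$ has a context under which $Y_0=k$ with probability at least $1-\kappa$, where $\kappa<1/2$. Then $\nu$ has full rank, by diagonal dominance. Every column of a divisor contains an entry of at least $1-\kappa$, and these entries lie in distinct rows. Therefore
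$$
T\subset(0,\kappa]\cup[1-\kappa,1).\tag{4}
$$

If all labels occur and all runs have length at least two, a context with $Y_{-2}\ne k$ and $Y_{-1}=k$ forces $Y_0=k$. Thus $\kappa=0$ and $\nu$ is indivisible. In Example 1.1, $\rho_n=2e^{-9n/4}+3e^{-9n/2}$, so $\rho_5<2.7\times10^{-5}$. Proposition 3.4(ii) gives the stated power, averaged over namings.

### 4.2 Markov labels

Let $\nu$ be a Markov chain whose transition matrix $\Phi$ is invertible with all entries at least $\gamma>0$. It has full rank. We claim that $T$ contains an interval $(0,t_0)$, so regime (c) applies.

Take $M=(1-t)\mathrm{Id}+t\Sigma$, where $\Sigma$ is a cyclic permutation. Let $v_1$ be the stationary law and
$$
v_{i+1}=v_i\,\mathrm{diag}\big((M^{-1})_{\cdot y'_i}\big)\,\Phi .
$$
Then $\mu_M(y'_1,\dots,y'_\ell)$ is the sum of the entries of $v_{\ell+1}$. Suppose that all entries of $v_i$ are at least $\gamma\|v_i\|_1/2>0$, as is true for $v_1$. With $k=y_i'$, we have $v_{i+1}=(v_i)_k\{\Phi_{k\cdot}+O(t/\gamma)\}$. For small $t$, this vector has the same property. Hence $\mu_M\ge0$, which proves the claim.

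For persistent chains the cost $1/\alpha$ appears only at small levels. The symmetric binary chain with switching probability $q<1/2$ satisfies (4) with $\kappa=q^2/\{q^2+(1-q)^2\}\le2q^2$. Since $c_2$ does not depend on $\nu$, Theorem 3.3 gives
$$
N_\eta(\alpha)\le c_2\{1+2\log_+(c_2/\alpha)\}\quad\text{for all }\alpha\ge2c_2q^2 .
$$

### 4.3 The logarithmic regime

Regime (b) is impossible for $K=2$. Let $M$ be a divisor with positive diagonal and, say, $M_{12}>0$. Let $E_t$ have rows $(1-t,t)$ and $(0,1)$. For small $t$, the matrix $ME_t^{-1}$ is stochastic, so $E_t$ is also a divisor.

It does occur for $K=3$. Let $Y'$ be ergodic on $\mathbb Z/3\mathbb Z$, with all labels present and all runs of length at least five. Obtain $Y$ by adding independent Bernoulli$(1/2)$ variables. Then $1/2\in T$.

Consider the context $(Y_{-2},Y_{-1})=(Y_1,Y_2)=(k,k+1)$. Each of the two underlying pairs of $Y'$ either equals $(k,k)$ or contains a change of label. The five positions contain at most one change, so $Y'_0=k$. Given this context, $Y_0$ is therefore uniform on $\{k,k+1\}$. These three laws are linearly independent, so $\nu$ has full rank.

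Now let $M$ be a divisor with $t(M)<1/2$. Write the uniform law on $\{k,k+1\}$ as a convex combination of its rows. Row $k+2$ cannot appear. Both other rows must appear, since their diagonal entries exceed $1/2$. Thus $M_{k,k+2}=M_{k+1,k+2}=0$ for every $k$, and $M=\mathrm{Id}$. Hence $\min T=1/2$.

### 4.4 Independent labels

Some structure in the labels is necessary. Let them be iid with law $\pi$, where $\pi_{\min}=\min_k\pi_k>0$. Every valid procedure then satisfies, for all $m$ and $P$,
$$
\mathbb P(\mathcal S\ne\emptyset)\le e(Kn+1)\alpha/\pi_{\min}.
$$
To see this, replace $P_k$ by $(1-t)P_k+t\sum_l\pi_lP_l$. The law of the test covariates is unchanged, and every label now has posterior probability at least $t\pi_{\min}$. The new calibration law dominates $(1-t)^{Kn}$ times the old one. Thus $\alpha\ge t\pi_{\min}(1-t)^{Kn}\mathbb P(\mathcal S\ne\emptyset)$, and we take $t=1/(Kn+1)$.

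## 5 A fast variant of `InfoSP`

`InfoSelf` requires heavy optimization. The following variant needs only counting and sorting. It is not claimed to be optimal.

Fix scores $S_k$, regions $A_k$ where a pre-trained classifier confidently predicts $k$, and $\delta\in(0,\alpha)$. Set aside a pilot stretch of the test sample. Looking only at its odd positions, form disjoint groups $B_1,\dots,B_K$ of $b$ even positions each. For instance, $B_k$ may consist of positions whose two neighbors lie in $A_k$. Let $\widehat Q_k$ be the empirical law of the covariates in $B_k$, and put
$$
\lambda=\log\frac{Kb+K^2}{\delta},\qquad
h_\pm(x)=\big(\sqrt x\pm\sqrt{\lambda/b}\big)_+^2,\qquad
\zeta=\max_k\frac{\sum_{j\ne k}h_+(\widehat Q_j(A_k))}{h_-(\widehat Q_k(A_k))}.
$$
Select nothing unless $2(K+n)\zeta\le\alpha-\delta$ and, for every $k$, some calibration example of class $k$ lies in $A_k$. If both checks pass, run `InfoSP` at level $\alpha-\delta$ on the remaining examples, with
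$$
p_i^{(k)}=\frac{h_+\big(\widehat Q_k\{x:S_k(x)\ge S_k(X_i)\}\big)}{1-K\zeta}.
$$
That is, apply the Benjamini–Hochberg procedure to the smallest levels $q_i$ at which $\{k:p_i^{(k)}>q_i\}$ is contained in an informative set. For each selected $i$, report an informative superset of $\{k:p_i^{(k)}>(\alpha-\delta)|\mathcal S|/m'\}$, where $m'$ is the number of remaining examples.

**Proposition 5.1.** *This procedure satisfies (1) for any choice of scores, regions and grouping method.*

The proof is in §A.7. Suppose that the $A_k$ are exact anchors of mass $a$ and that no label is isolated. The groups suggested above are then pure. If $b\ge16\lambda/a$, the deviation bound of §A.7 gives $\zeta\le4K\lambda/(ab)$ with probability at least $1-\delta$. The first check then passes once $b\ge8K(K+n)\lambda/\{a(\alpha-\delta)\}$. The second passes with probability at least $1-K(1-a)^n$. The smallest possible $p$-value is of order $\lambda/b$ rather than $1/(n+1)$.

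## 6 Conclusion and discussion

In the class-conditional model, unlabeled data can determine the class laws up to a divisor of the label process. Calibration is needed only to choose among divisors. This gives the optimal power at every calibration size and identifies when the conformal requirement of $1/\alpha$ labels can be removed.

Validity holds in finite samples, but the optimality results are limits in $m$, and `InfoSelf` may need very large test samples. We use the independence in the class-conditional model, whereas `InfoSP` needs only exchangeability within classes. Theorem 3.2(i) covers laws without anchors, but we have not computed their calibration sizes. Rank-deficient label processes and an efficient optimal algorithm also remain open.

## Appendix A: Proofs

### A.1 Proof of Lemma 2.1

Let $P^{(r)}$ be the $K\times D_r$ matrix of cell probabilities. Its left kernels decrease with $r$ and have trivial intersection. Hence there are $r_0$ and $c>0$ such that
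$$
\|vP^{(r)}\|_1\ge c\|v\|_1\qquad(v\in\mathbb R^K,\ r\ge r_0).\tag{5}
$$
Enlarge $r_0$ so that the contexts on $0<|j|\le r_0$ already give full rank.

The *surround* of a word is that word without its central letter. Consider the matrix $\mathbb P(\text{surround}=g,\ Y_0=k)$ at resolution $r_0$. Its columns are the images of those of the corresponding matrix for label contexts under the injective map $(P^{(r_0)})^{\otimes2r_0}$. It thus has rank $K$. Choose surrounds $g_1,\dots,g_K$ for which
$$
\Gamma_{jk}=\mathbb P(\text{surround}=g_j,\ Y_0=k)
$$
is invertible.

For an event $B$ depending on $(X_j)_{j\neq0}$, let $\omega_M(B)$ be the row vector $(\mathbb P_M(B,Y_0=k))_k$. The measure $\mathbb P(B,X_0\in\cdot)$ equals $\omega_M(B)MP$ for every $M\in\mathcal E$. By linear independence,
$$
\omega_M=\omega_{\mathrm{Id}}M^{-1}.\tag{6}
$$
In particular, $\Gamma M^{-1}$ has entries in $[0,1]$, so $M^{-1}$ is bounded on $\mathcal E$. This matrix has no zero column, so every label has positive probability under $\mu_M$. By (5), $M$ is bounded too. The defining inequalities are closed, so $\mathcal E$ is compact.

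On $\{Y_0=k\}$, the law of $((X_j)_{j\ne0},X_0)$ is $(\omega_M)_k\otimes(MP)_k$. Together with (6), this gives continuity.

If $P$ is anchored, (2) shows that every explanation is stochastic, hence a divisor. Conversely, the rows of a divisor span all conditional laws given contexts. By full rank it is invertible. Its hidden process then has law $\mu_M$, so it is an explanation. ∎

### A.2 Proof of Theorem 3.1

Fix $P$ and $Y$. Let $\theta^0$ consist of the empirical law of the cyclic label windows and the matrix $P^{(r)}$. Let $\widehat J$ be the empirical law of $(Y_i,z_i)$. Then $\mathbb E\widehat J=J_{\theta^0}$.

Each window meets at most $2L$ windows, so $\operatorname{Var}\widehat J(k,z)\le2LJ_{\theta^0}(k,z)/m$. By Cauchy–Schwarz,
$$
\mathbb E\|\widehat J-J_{\theta^0}\|_1\le\sqrt{2LKD_r^L/m}.
$$
Changing one covariate changes this norm by at most $2L/m$. By the bounded differences inequality (McDiarmid, 1989), it exceeds its mean by $x$ with probability at most $e^{-mx^2/(2L^2)}$. The event
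$$
\Omega_m=\{\|\widehat J-J_{\theta^0}\|_1\le\varepsilon\}
$$
therefore has probability at least $1-\delta$. On it, $\theta^0\in\Theta$.

Condition on a test sample in $\Omega_m$ and apply a policy $d$. The expected number selected is some $\Lambda\ge m(s_{\theta^0}(d)-\varepsilon)$. The expected number of errors is at most $m(e_{\theta^0}(d)+\varepsilon)$. Let $R_{-i}$ count the selected examples other than $i$. It is independent of the action taken at $i$. If $\Lambda>1$,
$$
\mathbb E\frac1{1+R_{-i}}=\int_0^1\mathbb E\,x^{R_{-i}}\,dx\le\int_0^1e^{-(\Lambda-1)(1-x)}dx\le\frac1{\Lambda-1}.
$$
Since $\varepsilon\ge1/m$, summing over $i$ gives
$$
\mathbb E[\mathrm{FCP}\mid\text{test sample},d]\le f^\varepsilon_{\theta^0}(d).\tag{7}
$$
The calibration sample is independent of the test sample, and its cells are drawn from $P^{(r)}$. Hence, on $\Omega_m$,
$$
\mathbb E[\mathrm{FCP}\mid\text{test sample}]\le F^\varepsilon_{\theta^0}(\hat\phi)\le\alpha-\delta.
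$$
Adding $\mathbb P(\Omega_m^c)\le\delta$ proves (1). ∎

### A.3 Limits of candidates

By Borel–Cantelli, $\Omega_m$ almost surely holds for all large $m$. By the ergodic theorem, the frequencies of label windows of each fixed length converge to those of $\nu$. Fix a realization with both properties. We measure matrices by the largest $\ell_1$ norm of a row.

**Lemma A.1.** *Under Assumption 1, any sequence of candidates $\theta_m=(\mu_m,W_m)\in\Theta$, defined for infinitely many $m$, has a subsequence along which the following hold for some $M\in\mathcal E$.*

*(a) $\|W_m-MP^{(r_m)}\|\to0$.*

*(b) At each fixed resolution, $J_{\theta_m}$ converges to the law of $(Y_0,z_0)$ under $\mathbb P_M$.*

*(c) If $M$ is a permutation, then after undoing it, $\|J_{\theta_m}-J_{\theta^0}\|_1\to0$ at resolution $r_m$.*

*Proof.* We have $\|Q_{\theta_m}-Q_{\theta^0}\|_1\le2\varepsilon$. Define $\Gamma_m$ as $\Gamma$, but under $\theta_m$. Comparing the probabilities of surround $g_j$ and central cell $x$ gives
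$$
\|\Gamma_mW_m-\Gamma P^{(r_m)}\|\to0.
$$
Pass to a subsequence on which $\Gamma_m\to\Gamma'$ and the coarsening of $W_m$ to resolution $r_0$ tends to some $W'$. Then $\Gamma'W'=\Gamma P^{(r_0)}$ has rank $K$, so $\Gamma'$ is invertible. This proves (a) with $M=\Gamma'^{-1}\Gamma$.

Since $W_m$ is stochastic, each $(MP)_k$ has mass one and is nonnegative on all cells. It is thus a probability measure, and $M$ has unit row sums.

For fixed $\ell\ge r_0$, write $\mu_m^{(\ell)}$ and $\nu^{(\ell)}$ for the marginals on the central $2\ell+1$ labels. Then
$$
\mu_m^{(\ell)}(MP^{(\ell)})^{\otimes(2\ell+1)}\to\nu^{(\ell)}(P^{(\ell)})^{\otimes(2\ell+1)}.
$$
By (5), $\mu_m^{(\ell)}\to\nu^{(\ell)}(M^{-1})^{\otimes(2\ell+1)}$. The limit is nonnegative, so $M\in\mathcal E$ and (b) holds.

For (c), take $M=\mathrm{Id}$. For a surround $g$ at resolution $r_m$, let $\omega_\theta(g)$ be the vector of joint probabilities of $g$ and the central label. By (a),
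$$
\sum_g\big\|\{\omega_{\theta_m}(g)-\omega_{\theta^0}(g)\}P^{(r_m)}\big\|_1\le2\varepsilon+\|W_m-P^{(r_m)}\|\to0.
$$
By (5), $\sum_g\|\omega_{\theta_m}(g)-\omega_{\theta^0}(g)\|_1\to0$. Since $J_\theta(k,g,x)=\omega_\theta(g)_kW_{kx}$, (c) follows. ∎

### A.4 Proof of Theorem 3.2

**Upper bounds in (i) and (iii).** Let $(\mathcal R_m)$ be valid. Averaging (1) over the labels gives $\mathrm{FCR}\le\alpha$ under every $\mathbb P_M$.

Fix $\gamma>0$, and consider rules whose non-null policies all have $s(d)\ge\gamma$. By Lemma 2.1, $F_M(\phi)$ is continuous in $M$ uniformly over these rules. So there is a finite set $\mathcal E_0\subset\mathcal E$, containing the permutations, such that $\sup_{\mathcal E}F_M\le\max_{\mathcal E_0}F_M+\gamma$ for all of them.

Fix a resolution $\ell$ and take the words from the infinite sequence $X$. Define a policy $\hat d$ by giving each word $z$ the empirical law of the actions that $\mathcal R_m$ takes at those $i\in[m]$ with $z_i=z$. On unseen words, $\hat d$ abstains. Let $\widehat Q_\ell$ and $Q_\ell$ be the empirical and true word laws, and let
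$$
\Delta_M=\|\widehat Q_\ell-Q_\ell\|_1+\frac1m\sum_{i=1}^m\big\|\mathbb P_M(Y_i=\cdot\mid X)-\mathbb P_M(Y_i=\cdot\mid z_i)\big\|_1 .
$$
The process $X$ is ergodic, being generated from an ergodic process and independent iid noise. By martingale convergence and the ergodic theorem, we can choose $\ell$ so that $\mathbb E\Delta_M\le\gamma^2$ for all $M\in\mathcal E_0$ and all large $m$.

Condition on $X$, $\xi$ and the randomization of $\mathcal R_m$. Let $\bar s=|\mathcal S|/m$. Let $m\bar e$ and $m\bar u$ be the conditional expected number of errors and the conditional power under $\mathbb P_M$. Then $\bar s,\bar e,\bar u$ differ from $s(\hat d),e_M(\hat d),u_M(\hat d)$ by at most $\Delta_M$. If $s(\hat d)\ge\gamma$, then $\bar s>0$, and $\bar e\le\bar s$ gives
$$
f_M(\hat d)\le\bar e/\bar s+2\Delta_M/\gamma.
$$

Replace $\hat d$ by the null policy when $s(\hat d)<\gamma$. Its conditional law given $\xi$ is a rule $\phi$. This rule does not depend on $M$, because the law of $X$ does not. We obtain
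$$
\sup_{\mathcal E}F_M(\phi)\le\alpha+3\gamma,\qquad \overline U(\phi)\ge\overline{\mathrm{Pow}}(\mathcal R_m)/m-\gamma-\gamma^2 .
$$
Thin by the factor $\alpha/(\alpha+3\gamma)$ and let $\gamma\to0$. This proves the upper bound in (i). The same argument with the single model $\mathbb P_\sigma$ proves that in (iii).

**Lower bounds in (i) and (iii).** Take a nearly optimal rule in (3) and modify it three times, each time with arbitrarily small loss.

First, replace policies with $s(d)<\gamma$ by the null policy.

Second, make the rule depend on $\xi$ only through its cells at a fixed resolution $j$. To do so, let $\bar P=K^{-1}\sum_kP_k$ and redraw each calibration example from $\bar P$ conditioned on its cell, abstaining if a cell has probability zero. Under $\mathbb P_M$, this replaces the density of $\xi$ with respect to $\bar P^{\otimes Kn}$ by its conditional expectation given the cells. That density is a combination of finitely many fixed densities with coefficients bounded on $\mathcal E$. So the change in total variation tends to zero as $j\to\infty$, uniformly in $M$.

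Third, thin slightly. This gives a rule $\phi'$ with $\sup_{\mathcal E}F_M(\phi')<\alpha$ and with $\overline U(\phi')$ as close to $V_n(\alpha)$ as desired.

By Lemma A.1(a,b) and the bound $s(d)\ge\gamma$ on non-null policies, almost surely
$$
\limsup_m\ \sup_{\theta\in\Theta}F_\theta^\varepsilon(\phi')\le\sup_{M\in\mathcal E}F_M(\phi')<\alpha.
$$
Hence $\phi'$ eventually obeys the constraint in step 3. Use $\phi'$ when it does, and abstain otherwise. This procedure is valid by Theorem 3.1. By the ergodic theorem, its $\overline{\mathrm{Pow}}/m$ tends to $\overline U(\phi')$. This proves (i).

For (iii), make the first and third modifications to a nearly optimal rule for $V^\sigma$, and apply it directly. The empirical law of $(Y_i,z_i)$ converges at its fixed resolution. The computation leading to (7) shows that its FCR is below $\alpha$ for large $m$, and its power per example tends to $U_\sigma$.

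**Proof of (ii).** Apply Lemma A.1 to $\hat\theta$ along any subsequence, obtaining a limit $M$. By Lemma 2.1, $M$ is stochastic. Let $p_k=dP_k/d\bar P$. Since $\theta^0\in\Theta$, step 2 and martingale convergence give
$$
\int\max_k(Mp)_k\,d\bar P\ge\int\max_kp_k\,d\bar P.
$$
The first integrand is at most the second, so they agree almost everywhere. For each $l$, the anchor condition gives a set of positive measure on which $p_l$ is the unique maximum. Equality on that set requires a row of $M$ with $M_{kl}=1$. Thus $M$ is a permutation.

By Lemma A.1(a,b), $\overline U_{\hat\theta}(\phi')\to\overline U(\phi')$. Step 3 then gives $\liminf\overline U_{\hat\theta}(\hat\phi)\ge\overline U(\phi')$. By Lemma A.1(a,c) and because $n$ is fixed, $\overline U_{\hat\theta}-\overline U_{\theta^0}\to0$ uniformly over rules of resolution $r_m$.

All namings can be realized with the same test covariates, hence with the same $\hat\phi$. On $\Omega_m$, the conditional power per example, averaged over namings, is within $\varepsilon$ of $\overline U_{\theta^0}(\hat\phi)$. Fatou's lemma gives $\liminf\overline{\mathrm{Pow}}/m\ge\overline U(\phi')$. Together with (i), this proves (ii). ∎

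### A.5 Proof of Theorem 3.3

By Theorem 3.2(i,iii), $V_n$ and $V^\sigma$ do not depend on the partitions. We may therefore assume that each anchor is a union of cells. Reporting the correct singleton on the anchors shows that $V^\sigma(\alpha)\ge a$.

**Upper bound.** Put $s_0=\eta a/4$. For each $\sigma$, take a nearly optimal random policy for $V^\sigma$, nullify it when $s<s_0$, and thin it. This gives a random policy $d_\sigma$, null or with $s\ge s_0$, such that
$$
\mathbb Ef_\sigma(d_\sigma)\le(1-\eta/4)\alpha,\qquad \mathbb Eu_\sigma(d_\sigma)\ge(1-3\eta/4)V^\sigma(\alpha).
$$
Let $H_\sigma$ be the event that, for every $k$, the calibration sample of class $k$ meets $A_{\sigma(k)}$ and no other anchor. These events are disjoint. Let $\phi$ draw $d_\sigma$ on $H_\sigma$, and abstain if none occurs. Since $\mathbb P_\sigma(H_\sigma)\ge1-K(1-a)^n$, we have $\overline U(\phi)\ge(1-\eta)V_\infty$ once $n\ge a^{-1}\log(4K/\eta)$.

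Let $M$ be a divisor and put $t_\sigma=\max_k(1-M_{k\sigma(k)})$. Reordering rows shows that $t_\sigma\in T\cup\{0,1\}$. If $t_\sigma=1$, then $\mathbb P_M(H_\sigma)=0$. In general, the examples of some class fall in a forbidden anchor with probability at least $at_\sigma$, so $\mathbb P_M(H_\sigma)\le e^{-ant_\sigma}$.

Generate $Y'\sim\mu_M$, then $Y$ through $M$, then $X$ through $P$. The pair $(Y',X)$ follows $\mathbb P_M$, and $(\sigma^{-1}(Y),X)$ follows $\mathbb P_\sigma$. Their labels at $0$ differ with probability at most $t_\sigma$. Hence $e_M\le e_\sigma+t_\sigma$, and
$$
F_M(\phi)\le(1-\eta/4)\alpha+\frac{K!}{s_0}\sup_{t\in T}te^{-ant}.
$$
This is at most $\alpha$ when $n\ge a^{-1}G\big(\alpha\eta s_0/(4K!)\big)$. The upper bound follows.

**Lower bound.** We may assume $T\neq\emptyset$. Suppose that $V_n\ge(1-\eta)V_\infty$, and choose a rule $\phi$ feasible in (3) with $\overline U(\phi)\ge V_\infty-2\eta$. Each $U_\sigma(\phi)$ is at most $V^\sigma$, so $U_{\mathrm{id}}(\phi)\ge V^{\mathrm{id}}-2K!\eta$. Let $d$ be its random policy under the true calibration law.

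Modify $d$ to report $\{k\}$ whenever $X_0\in A_k$. This does not increase $e_{\mathrm{id}}$ or decrease $s$. It gains at least $1/2$ whenever it changes the action. By the definition of $V^{\mathrm{id}}$,
$$
\mathbb P(X_0\in A_k,\ d\text{ does not report }\{k\})\le4K!\eta\qquad(k\in[K]).\tag{8}
$$

Let $M$ be a divisor with $t=t(M)\in T$, and couple $Y',Y,X$ as above. Let $w'$ and $w=w'M$ be the conditional laws of $Y_0'$ and $Y_0$ given $(X_i)_{i\ne0}$. On $\{X_0\in A_k\}$,
$$
\mathbb P(Y'_0=j\mid X)=w_j'M_{jk}/w_k\ge w'_jM_{jk}.
$$
The calibration law under $M$ dominates $(1-t)^{Kn}$ times the true one, and $f_M\ge e_M$. With (8), for $j\ne k$ and $\beta>0$,
$$
\alpha\ge F_M(\phi)\ge(1-t)^{Kn}M_{jk}\,\beta\,\big\{\mathbb P(X_0\in A_k,\ w'_j\ge\beta)-4K!\eta\big\}.\tag{9}
$$
If $M_{jk}>0$, the event $\{Y_0'=j,\ X_0\in A_k\}$ has positive probability, by §A.1. On it, $w'_j>0$ almost surely, and hence $w_j\ge w'_jM_{jj}>0$.

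Apply (9) first to one fixed divisor and one positive off-diagonal entry. For $\beta$ and $\eta$ small enough, it gives
$$
n\ge c\log_+(c/\alpha),\qquad c=c(\nu,P)>0.\tag{10}
$$

Next consider the finitely many pairs $j\ne k$ such that $M_{jk}>0$ for some divisor with $t(M)\in T$. The vector $w$ does not depend on $M$. So there is $\beta\in(0,1/2]$ with $\mathbb P(X_0\in A_k,\ w_j\ge2\beta)\ge2\beta$ for all these pairs.

Let $M$ be any divisor with $0<t=t(M)\le\beta$, and choose $j\neq k$ with $M_{jk}\ge t/K$. We have $w_j\le w'_j+t$. If $4K!\eta\le\beta$, then (9) gives $\alpha\ge e^{-2Knt}\beta^2t/K$, that is,
$$
n\ge\frac1{2Kt}\log_+\frac{\beta^2t}{K\alpha}.\tag{11}
$$
Inequality (11) handles the terms $t\le\beta$ in the supremum defining $G$, and (10) handles the terms $t>\beta$. Thus $n\ge c_1G(\alpha/c_1)$ for $c_1$ small enough.

**The three cases.** If $T=\emptyset$, then $G=0$. If $T\neq\emptyset$ and $\inf T>0$, then $G(\alpha)\asymp\log(1/\alpha)$. Finally, $G(\alpha)\le1/(e\alpha)$ always, with equality when $e\alpha\in T$. This gives (c). ∎

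### A.6 Proof of Proposition 3.4

By Lemma 2.1, the only explanations are permutations.

For (i), use a nearly optimal policy for $V^\sigma(\alpha)$ on $H_\sigma$, and abstain if no such event occurs. Under $\mathbb P_\sigma$, the events $H_\tau$ with $\tau\ne\sigma$ have probability zero, so this rule is feasible. Its power follows from $\mathbb P_\sigma(H_\sigma)\ge1-K(1-a)^n$.

For (ii), let $\hat\sigma$ maximize the likelihood of $\xi$. Markov's inequality for the square root of each likelihood ratio gives $\mathbb P_\sigma(\hat\sigma\ne\sigma)\le\rho_n$. Use a nearly optimal policy for $V^{\hat\sigma}(\alpha)$, thinned by the factor $1-\rho_n/\alpha$. Then $F_\sigma\le(\alpha-\rho_n)+\rho_n=\alpha$, and the power bound follows. ∎

### A.7 Proof of Proposition 5.1

Condition on the odd positions of the pilot. Let $\Pi_{jl}$ be the fraction of $B_j$ with label $l$, and let $Q_j=\sum_l\Pi_{jl}P_l$.

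For an average of $b$ independent Bernoulli variables with overall mean $p$, the probability of reaching $x$ on either given side of $p$ is at most $e^{-b\,\mathrm{kl}(x,p)}$ (Hoeffding, 1963). Moreover, $\mathrm{kl}(x,p)\ge(\sqrt x-\sqrt p)^2$. So, for a fixed set $A$, each of the inequalities
$$
h_-(\widehat Q_j(A))\le Q_j(A)\le h_+(\widehat Q_j(A))
$$
fails with probability at most $e^{-\lambda}$.

We need $K^2$ such inequalities for the terms in $\zeta$. We also need the upper inequality for $Q_k$ on all sets $\{S_k\ge x\}$. For each count $i\in\{0,\dots,b-1\}$, those sets with $Q_k$-probability above $h_+(i/b)$ are nested. By monotone convergence, the probability that one of them contains at most $i$ points of $B_k$ is at most $e^{-\lambda}$. All required inequalities therefore hold with probability at least $1-\delta$.

Condition on a pilot for which they hold and the first check passes. For every $k$, we have $Q_k(A_k)>0$ and
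$$
\sum_lP_l(A_k)\Big\{\sum_{j\ne k}\Pi_{jl}-\zeta\Pi_{kl}\Big\}\le0.
$$
So there is $l=\sigma(k)$ with $\Pi_{kl}>0$ and $\sum_{j\ne k}\Pi_{jl}\le\zeta\Pi_{kl}$. Since $\zeta<1$, row $k$ holds the unique largest entry of column $\sigma(k)$. Hence $\sigma$ is a permutation. The other entries of row $k$ are at most $\zeta$, and so
$$
P_{\sigma(k)}\le Q_k/(1-K\zeta)\le2Q_k.
$$

If $\sigma(j)=k$ for some $j\ne k$, then $P_k(A_k)\le2Q_j(A_k)\le2\zeta$. The second check passes with probability at most $2n\zeta\le\alpha-\delta$, which bounds the conditional FCR.

Otherwise $\sigma$ is the identity. The $p$-value families of the remaining examples are then independent of each other and of $\xi$, and each $p_i^{(Y_i)}$ is super-uniform. As in Gazin et al., let $R_i$ be the number selected when $q_i$ is set to zero. It does not depend on $X_i$ and equals $|\mathcal S|$ when $i\in\mathcal S$. The conditional FCR is at most
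$$
\sum_i\mathbb E\,\frac{\mathbf 1\{p_i^{(Y_i)}\le(\alpha-\delta)R_i/m'\}}{R_i}\le\alpha-\delta .
$$
Adding the failure probability $\delta$ proves (1). ∎
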